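# Approximated Consistency for Knapsack Constraints by Rounding to Two Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellmann showed that $\epsilon$-GAC, an approximate form of generalized arc-consistency, can be achieved in time $O(n\log n+\frac{n}{\epsilon^2})$ for Knapsack Constraints and in time $O(n\log n+\frac{n}{\epsilon^3})$ for Bounded Knapsack Constraints. His proof combines a dynamic program for the large items with separate filtering routines for the small ones. We derive both results, including their amortized versions, from one graph and one filtering rule. The graph rounds accumulated profit to the union of two grids, one at rest and one moving with the greedy solution. The setting is the original one: non-negative integer data, interval domains, and arithmetic at unit cost. The proof is self-contained.

**Keywords:** knapsack constraints, cost-based filtering, approximated consistency, dynamic programming, rounding

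## 1 Introduction

An optimization constraint couples a feasibility condition with the demand to improve on the best solution found so far. Ideally, a filtering algorithm discards every value that occurs in no feasible, improving solution, which establishes generalized arc-consistency (GAC). For the following constraints this task is NP-hard.

**Definition 1.** Let $n$ items with weights $w_i$ and profits $p_i$, a capacity $C$, and a profit bound $B$ be given, all of them non-negative integers. Let $X_1,\dots,X_n$ be variables with domains $D_i=\{l_i,\dots,u_i\}$, where $0\le l_i\le u_i$.

- The *Bounded Knapsack Constraint* requires $w^TX\le C$ and $p^TX>B$. A vector in $D_1\times\dots\times D_n$ that meets both requirements is a *solution*.
- The *Knapsack Constraint* is the special case where $D_i\subseteq\{0,1\}$ for all $i$.

Trick [14] used dynamic programming to achieve GAC for subset-sum constraints in pseudo-polynomial time. Fahle and Sellmann [3] gave polynomial time filtering algorithms based on linear programming bounds. Sellmann [12] then introduced $\epsilon$-GAC, where the accuracy of the filtering can be prescribed, and proved the bounds quoted in the abstract. Later work evaluates this approach experimentally [13] or develops fast incremental filtering in the line of [3], see [6, 8]. We know of no other proof of the theorems in [12].

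The proof in [12] has several parts. A 2-approximation of the optimum fixes the scale. Large items are filtered by shortest paths in a graph whose final arcs encode greedy completions. Small items are filtered by a second routine, which needs a second ordering of the items and whose time analysis is taken from [3]. Bounded domains require a third routine, with its own monotonicity argument.

Our aim is to show that the shortest-path computation can do all the work. We put every item into the graph and treat binary and bounded domains together. No routine for small items remains, and no estimate of the optimum is needed.

Section 2 recalls what we use from knapsack approximation, and Section 3 defines approximated consistency. Section 4 presents the algorithm, proves it correct for all interval domains, and gives its running time for Knapsack Constraints. Section 5 gives the running time for Bounded Knapsack Constraints.

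## 2 Knapsack Approximation

The approximation schemes of Ibarra and Kim [4] and Lawler [7] call an item large if its profit is at least about an $\epsilon$-fraction of the optimum. A feasible packing holds $O(1/\epsilon)$ large items, so their profits can be rounded to a grid with $O(1/\epsilon^2)$ points. Small items are added greedily. Like [12], we take our two scales from these schemes. Much faster schemes are known today [1, 9], but running one for each variable costs time at least quadratic in $n$.

We use two further known ideas. One is to round accumulated profits instead of item profits, as in interval partitioning [11]. The other is to measure a solution by its deviation from a greedy solution, as is common in exact knapsack algorithms (see [10, 15] for examples).

Throughout, the items are numbered by non-increasing efficiency $p_i/w_i$, with items of weight 0 first. The only fact we need is the classical bound on greedy packing, which goes back to Dantzig [2].

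**Lemma 1.** *Let $D_i=\{0,\dots,u_i\}$ for all $i$, let $x\in D_1\times\dots\times D_n$, and let $I$ be a set of items. There are $z\in D_1\times\dots\times D_n$ and $t\in\{1,\dots,n+1\}$ such that*

- *$z_i=x_i$ for $i\notin I$,*
- *$z_i=u_i$ for $i\in I$ with $i<t$, and $z_i=0$ for $i\in I$ with $i>t$,*
- *$w^Tz\le w^Tx$ and $p^Tz\ge p^Tx-\max_{i\in I}p_i$, where $\max\emptyset:=0$.*

*Proof.* Remove the items of $I$ from $x$. Refill the freed weight with items of $I$, copy by copy in index order, and call the result $z$. If all copies fit, then $z\ge x$, and we take $t=n+1$.

Otherwise, stop at the first copy that does not fit, and let $t$ be its item. Then $0\le w^T(x-z)<w_t$. With $\lambda:=p_t/w_t$, the efficiency ordering gives $(p_i-\lambda w_i)(x_i-z_i)\le 0$ for every $i$. Summing over $i$ yields $p^T(x-z)\le\lambda w^T(x-z)\le p_t$. □

## 3 Approximated Consistency

For our constraints, the notion introduced in [12] reads as follows.

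**Definition 2.** Let $P^*$ be the largest profit of a vector in $D_1\times\dots\times D_n$ of weight at most $C$. The constraint is *$\epsilon$-GAC* if, for every $k$ and every $b\in D_k$, some $x\in D_1\times\dots\times D_n$ satisfies
$$x_k=b,\qquad w^Tx\le C,\qquad p^Tx>B-\epsilon P^*.$$
A filtering algorithm is *correct* if it removes no value that occurs in a solution.

We assume $0<\epsilon\le1$, since 1-GAC implies $\epsilon$-GAC for all larger $\epsilon$. Call a vector $x$ a *support* if
$$w^Tx\le C\quad\text{and}\quad(1+\epsilon)\,p^Tx>B.$$
A support that lies in the domains has $p^Tx\le P^*$, and therefore $p^Tx>B-\epsilon P^*$. So it suffices to show that every value we keep occurs in a support within the filtered domains. This works whether $P^*$ refers to the domains before or after filtering, and it is the reason why we never have to estimate $P^*$.

We may also assume that all $l_i=0$ and that $B\ge0$. To see this, substitute $X-l$ for $X$, $C-w^Tl$ for $C$, and $B-p^Tl$ for $B$. Solutions correspond to solutions, and adding $l$ to a support of the new constraint gives a support of the old one. If the new $B$ is negative, only the capacity matters, and we keep $b\in D_k$ iff $bw_k\le C$. This is correct, and setting all other variables to 0 gives a support.

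## 4 Cost-Based Filtering for Knapsack Constraints

As in [5, 12, 14], we represent assignments by paths and filter by computing distances from the source and to the sink. What differs is the graph. We allow arbitrary domains $D_k=\{0,\dots,u_k\}$ from the start.

### 4.1 Scaling of Profits

Set
$$m:=\left\lceil\frac5\epsilon\right\rceil\ge5\qquad\text{and}\qquad q_i:=\frac{m^2+5m}{B+1}\,p_i .$$
Since profits are integers and $m^2+5m\le(1+\epsilon)m^2$, every assignment $x$ satisfies
$$p^Tx>B\ \Rightarrow\ q^Tx\ge m^2+5m,\qquad\qquad q^Tx\ge m^2\ \Rightarrow\ (1+\epsilon)\,p^Tx>B.\tag{1}$$
We can therefore afford to lose $5m$ units of scaled profit. Item $i$ is *small* if $q_i<m$, and *large* otherwise. For $0\le k\le n$, let
$$s_k:=\sum_{i\le k,\ i\text{ small}}u_iq_i .$$

### 4.2 Rounding to Two Grids

The graph $G$ has disjoint layers $V_0,\dots,V_n$. We name the nodes of a layer by the scaled profits they stand for.

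- **Nodes.** $V_k:=\big(\mathbb Z\cup(s_k+\mathbb Z)\big)\cap[0,m^2]$. The *source* is $0\in V_0$, and the *sink* is $m^2\in V_n$.
- **Labels.** The set $R_k\subseteq D_k$ consists of $u_k$ and, for each $j=0,\dots,m$, the least $b\in D_k$ with $bq_k\ge jm$, if there is one. Thus $0,u_k\in R_k$, and for binary variables simply $R_k=D_k$.
- **Arcs.** For each $v\in V_{k-1}$ and $a\in R_k$, an arc with label $a$ and length $aw_k$ leads from $v$ to the largest node of $V_k$ that does not exceed $v+aq_k$.

Every *label vector* $y\in R_1\times\dots\times R_n$ determines one path from the source to $V_n$, and this path has length $w^Ty$. We say that $y$ is *accepted* if its path ends in the sink. Arcs only round down, so an accepted $y$ has $q^Ty\ge m^2$. Note also that a path that reaches the value $m^2$ stays there.

To see why there are two grids, consider many binary items of scaled profit $\frac12$. On the grid $\mathbb Z$ alone, a path loses $\frac12$ for every item it takes. On the grid $s_k+\mathbb Z$ alone, it loses $\frac12$ for every item it skips. A greedy packing first takes items and then skips them. It can follow the moving grid, change to the resting grid once, and lose almost nothing. The next lemma makes this precise and allows for one exceptional item $k$.

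**Lemma 2.** *Let $y$ be a label vector with $q^Ty\ge m^2+2m$. Suppose there are an item $k$ and an index $t\in\{1,\dots,n+1\}$ such that every small item $i\ne k$ has $y_i=u_i$ if $i<t$, and $y_i=0$ if $i>t$. Then $y$ is accepted.*

*Proof.* Let $v_0,\dots,v_n$ be the path of $y$, and suppose that it misses the sink. Then $h_i:=v_{i-1}+q_iy_i<m^2$ for all $i\ge1$.

Set $\sigma_i:=s_i$ for $i<t$ and $\sigma_i:=0$ for $i\ge t$. Let $r_i$ be the largest point of $\sigma_i+\mathbb Z$ that does not exceed $v_i$, so that $r_0=0$. A point of $\sigma_i+\mathbb Z$ in $(v_i,h_i]$ would be a node of $V_i$, contrary to the choice of $v_i$. Hence $r_i$ is also the largest point of $\sigma_i+\mathbb Z$ that does not exceed $h_i$. As $h_i\ge r_{i-1}+q_iy_i$, we get
$$r_i\ \ge\ r_{i-1}+q_iy_i-1.\tag{2}$$

The term $-1$ can be dropped whenever $q_iy_i=\sigma_i-\sigma_{i-1}$, because then $r_{i-1}+q_iy_i$ itself lies in $\sigma_i+\mathbb Z$. For $i\notin\{k,t\}$, this equation holds if $i$ is small, and also if $i$ is large with $y_i=0$. At most $q^Ty/m$ large items have $y_i\ge1$. Summing (2) over $i$ therefore gives
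$$v_n\ \ge\ r_n\ \ge\ q^Ty-\frac{q^Ty}{m}-2\ \ge\ (m-1)(m+2)-2\ =\ m^2+m-4\ >\ m^2,$$
a contradiction. □

### 4.3 Filtering of Items

Algorithm 1 applies the same rule to every variable. Distances between unconnected nodes are $\infty$.

> 1. Sort the items by efficiency and set up $G$.
> 2. Compute the distances from the source to all nodes and from all nodes to the sink.
> 3. For all $k$ and $a\in R_k$, let $W(k,a)$ be the minimum of $\mathit{dist}(\text{source},v)+\mathit{dist}(v',\text{sink})$ over the arcs $(v,v')$ from $V_{k-1}$ to $V_k$ with label $a$.
> 4. For all $k$, return $\displaystyle D_k':=\bigcup_{a\in R_k}\{\,b\in D_k\mid b\ge a,\ W(k,a)+bw_k\le C\,\}$.

**Algorithm 1:** Filtering on Two Grids

The paths from the source to the sink are exactly the paths of the accepted vectors, so
$$W(k,a)=\min\Big\{\sum_{i\ne k}w_iy_i\ \Big|\ y\text{ accepted},\ y_k=a\Big\}.\tag{3}$$

**Theorem 1.** *Let $0<\epsilon\le1$, $B\ge0$, and $D_k=\{0,\dots,u_k\}$ for all $k$. Then Algorithm 1 is correct, and the constraint is $\epsilon$-GAC on the domains $D_1',\dots,D_n'$.*

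*Proof.*

- **Correctness:** Let $x$ be a solution and $k$ an item. We must show $x_k\in D_k'$. Apply Lemma 1, with $I$ the set of small items other than $k$, to obtain $z$ and $t$. Then $z_k=x_k$ and $w^Tz\le C$. Since $q$ is a positive multiple of $p$, (1) gives $q^Tz\ge q^Tx-m\ge m^2+4m$.

  Let $y_i$ be the largest label in $R_i$ that does not exceed $z_i$. We claim that $y$ is accepted. (For binary domains $y=z$, and Lemma 2 applies at once.) The claim is clear if $q_iy_i\ge m^2$ for some $i$, so assume otherwise.

  Fix $i$, and let $jm$ be the least multiple of $m$ greater than $q_iy_i$, so that $j\le m$. Then $q_iz_i<jm$, because otherwise the label defined by $j$ would lie in $(y_i,z_i]$. Hence $q_i(z_i-y_i)<m$, which forces $y_i=z_i$ if $i$ is large. We also have $y_i=z_i$ for small $i\notin\{k,t\}$, where $z_i\in\{0,u_i\}$. Only $k$ and $t$ can lose profit, so $q^Ty\ge m^2+2m$, and Lemma 2 proves the claim.

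  Now $y_k\le x_k$, and (3) together with $y\le z$ gives $W(k,y_k)+x_kw_k\le w^Tz\le C$. Thus $x_k\in D_k'$.

- **$\epsilon$-GAC:** Let $b\in D_k'$. By (3), there is an accepted $y$ with $y_k\le b$ such that raising $y_k$ to $b$ gives a vector $x$ with $w^Tx\le C$. Since $q^Tx\ge q^Ty\ge m^2$, the vector $x$ is a support by (1). For $i\ne k$, (3) gives $W(i,y_i)+y_iw_i\le w^Ty\le C$, and so $x_i=y_i\in D_i'$. Hence the support $x$ lies in the filtered domains. □

We now turn to the running time. We count arithmetic operations, including integer division, at unit cost. All scaled profits and node values are multiples of $\frac1{B+1}$, so the computation is exact.

A layer has at most $2m^2+1$ nodes, which we index by their grid and their integer part. The labels other than $0$ and $u_k$ have the form $\lceil jm/q_k\rceil$ and are found in time $O(m)$ per item. With $h=v+aq_k$, the head of an arc is
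$$\min\big\{m^2,\ \max\{\lfloor h\rfloor,\ s_k+\lfloor h-s_k\rfloor\}\big\},$$
which takes constant time to evaluate. Since $G$ is layered, steps 2 and 3 are three passes over the arcs. Step 4 computes one interval per label. Apart from sorting, Algorithm 1 thus takes time
$$O\Big(m^2\sum_{k=1}^n|R_k|\Big).\tag{4}$$

The normalization of Section 3 takes time $O(n)$. The efficiency ordering depends only on $p$ and $w$, so one sort serves all calls. For binary domains $|R_k|\le2$, and we obtain:

**Theorem 2.** *For a Knapsack Constraint and $0<\epsilon\le1$, a correct filtering algorithm achieves $\epsilon$-GAC in time $O(n\log n+\frac n{\epsilon^2})$. Over $\Omega(\log n)$ calls with the same items and changing domains $D_k\subseteq\{0,1\}$, the amortized time per call is $O(\frac n{\epsilon^2})$.*

## 5 Approximated Consistency for Bounded Knapsack Constraints

Theorem 1 and the normalization of Section 3 already cover all interval domains, so only the cost remains to be read off. However large $u_k$ is, we have $|R_k|\le m+2$. The bound (4) is therefore $O(nm^3)$. Step 4 returns $D_k'$ as a union of at most $m+2$ intervals and never enumerates its values. This proves:

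**Theorem 3.** *For a Bounded Knapsack Constraint and $0<\epsilon\le1$, a correct filtering algorithm achieves $\epsilon$-GAC in time $O(n\log n+\frac n{\epsilon^3})$. Over $\Omega(\log n)$ calls with the same items and changing domains $D_k=\{l_k,\dots,u_k\}$, the amortized time per call is $O(\frac n{\epsilon^3})$.*

## 6 Conclusion and Future Work

Theorems 2 and 3 are the two main theorems of [12], with the same time bounds. Our contribution is the shorter proof. A second grid lets the small items pass through the dynamic program with a total rounding error that does not depend on their number. One shortest-path rule then filters every variable. The same rule shows directly that the supports survive the filtering, so a single call suffices.

The extra factor $1/\epsilon$ for bounded domains comes only from the number of labels per variable. It would be interesting to know whether an equally short argument can remove it.

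## References

1. L. Chen, J. Lian, Y. Mao, G. Zhang. A Nearly Quadratic-Time FPTAS for Knapsack. *ACM Symposium on Theory of Computing (STOC)*, 2024. arXiv:2308.07821.
2. G.B. Dantzig. Discrete-Variable Extremum Problems. *Operations Research*, 5(2), 1957.
3. T. Fahle, M. Sellmann. Cost-Based Filtering for the Constrained Knapsack Problem. *Annals of Operations Research*, 115:73–93, 2002.
4. O.H. Ibarra, C.E. Kim. Fast Approximation Algorithms for the Knapsack and Sum of Subset Problems. *Journal of the ACM*, 22(4):463–468, 1975.
5. U. Junker, S.E. Karisch, N. Kohl, B. Vaaben, T. Fahle, M. Sellmann. A Framework for Constraint Programming Based Column Generation. *Principles and Practice of Constraint Programming (CP)*, LNCS 1713:261–274, 1999.
6. I. Katriel, M. Sellmann, E. Upfal, P. Van Hentenryck. Propagating Knapsack Constraints in Sublinear Time. *AAAI Conference on Artificial Intelligence*, 2007.
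7. E.L. Lawler. Fast Approximation Algorithms for Knapsack Problems. *18th Annual Symposium on Foundations of Computer Science*, pp. 206–213, 1977.
8. Y. Malitsky, M. Sellmann, R. Szymanek. Filtering Bounded Knapsack Constraints in Expected Sublinear Time. *AAAI Conference on Artificial Intelligence*, 2010.
9. X. Mao. $(1-\epsilon)$-Approximation of Knapsack in Nearly Quadratic Time. *ACM Symposium on Theory of Computing (STOC)*, 2024.
10. A. Polak, L. Rohwedder, K. Węgrzycki. Knapsack and Subset Sum with Small Items. *International Colloquium on Automata, Languages, and Programming (ICALP)*, 2021.
11. S. Sahni. General Techniques for Combinatorial Approximation. *Operations Research*, 25(6):920–936, 1977.
12. M. Sellmann. Approximated Consistency for Knapsack Constraints. *Principles and Practice of Constraint Programming (CP)*, LNCS 2833, 2003.
13. M. Sellmann. The Practice of Approximated Consistency for Knapsack Constraints. *AAAI Conference on Artificial Intelligence*, pp. 179–184, 2004.
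14. M. Trick. A Dynamic Programming Approach for Consistency and Propagation for Knapsack Constraints. *CP-AI-OR*, pp. 113–124, 2001.
15. T. Vaughn. Simpler Algorithms for Knapsack, Subset Sum, and Min-Plus Convolution. arXiv:2609.37449, 2026.
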